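# An instance-optimal algorithm for smooth non-convex optimization with noisy gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

We characterize, function by function, the regret of minimizing a smooth non-convex function from noisy gradients, with or without noisy function values. The characterization holds on every compact convex domain and is tight up to logarithmic factors in every fixed dimension. It is given by the packing numbers of the near-optimal sets in the *Agmon metric*, which weights the length of a path by the square root of its suboptimality. One anytime algorithm attains the bound for all functions. Conversely, an algorithm that certifies a near-optimal point must pay a matching cost on each individual function, and no algorithm can beat the regret bound at one function without paying for it at a perturbed one. As an implication, the regret depends on how the minimizers are connected. From gradients alone, a nondegenerate isolated minimizer costs polylogarithmic regret, a circle of minimizers costs $\sqrt T$, and two circles cost $T^{2/3}$.

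## 1. Introduction

Stochastic first-order optimization can be played as a game between a learner and an unknown loss function. Let $\Omega\subset\mathbb R^d$ be a known compact convex set of diameter at most one. Let $\mathcal F_L$ be the class of functions that are continuously differentiable near $\Omega$ and satisfy
$$\|\nabla f(x)\|\le L,\qquad \|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|\qquad(x,y\in\Omega).$$
The learner knows that $f\in\mathcal F_1$. No convexity is assumed. In round $t$ the learner plays $x_t\in\Omega$ and observes
$$G_t=\nabla f(x_t)+\xi_t,\qquad Y_t=f(x_t)+\sigma\zeta_t,$$
where the $\xi_t\in\mathbb R^d$ and $\zeta_t\in\mathbb R$ are independent standard Gaussians. The parameter $\sigma\in[1,\infty]$ is known, and $\sigma=\infty$ means that only the gradient is observed. With the *gap* $\Delta_f=f-\min_\Omega f$, the *regret* is
$$R_T=\sum_{t=1}^T\Delta_f(x_t).$$

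A gradient compares a point with its immediate neighbors. To compare two distant points through gradients, the learner must integrate along a path, and so must play the poor points in between. The difficulty of a function therefore depends both on how many good points it has and on the barriers that separate them. Our question is which quantity measures this difficulty for an *individual* function, and whether an algorithm can adapt to it.

### 1.1. Related work

When only values are observed, individual regret bounds are classical. Kleinberg et al. (2008) and Bubeck et al. (2011) express them through the zooming, or near-optimality, dimension, which counts near-optimal points. For the optimization error, Wang et al. (2018) prove local minimax rates under regularity conditions on the level sets. Bachoc et al. (2021) characterize, for each Lipschitz function, the number of exact evaluations needed to certify a near-optimal point. Our Theorem 2 uses the same kind of optimality.

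With gradients, most non-convex guarantees concern stationary points (Ghadimi & Lan, 2013; Hazan et al., 2017). Global guarantees for Langevin dynamics depend on a spectral gap (Raginsky et al., 2017). Eldowa & Gaillard (2026) prove worst-case bounds in a related model with two-point feedback.

Two papers are closest to ours. Shekhar & Javidi (2021) obtain $O(d\log^2T)$ regret from values and gradients, for functions drawn from a Gaussian process and with additional prior knowledge. Kirschner et al. (2020) treat gradient observations as an instance of kernelized partial monitoring. They prove worst-case bounds and name finite-time instance-dependent bounds as an open goal for their framework. We know of no earlier bound for non-convex optimization with gradient feedback that is tight for each function.

The cost of informative but poor actions is central to partial monitoring. It also causes the $T^{2/3}$ rate in the welfare problem of Cesa-Bianchi et al. (2025), where demand must be integrated across suboptimal policies. For finite games, Bartók et al. (2012) adapt to the opponent by estimating loss differences between neighbors and limiting the rate of purely informative plays. We use both techniques. We also use chaining (Dudley, 1967) and phased experimental design weighted by estimated gaps (Wagenmaker et al., 2021). The metric comes from the study of Schrödinger operators (Agmon, 1982).

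### 1.2. Contributions

We define a benchmark $\Psi_T(f)$ from the geometry of $f$, and an algorithm called CAM, for "**C**haining in the **A**gmon **M**etric". On every function, the regret of CAM is at most $1+\Psi_T(f)$ up to logarithmic factors (Theorem 1).

We prove optimality in two senses. Among algorithms that certify their output, CAM has nearly the smallest cost on each function, even against a competitor designed for that function (Theorem 2). For arbitrary algorithms, the benchmark cannot be improved locally (Theorem 3). The lower bounds hold for all $f\in\mathcal F_L$ with $L<1$, a slack that leaves room to perturb $f$. They need no condition on the level sets or the critical points, and minimizers may lie on the boundary.

The examples in Section 5 show that no count of near-optimal points in the Euclidean metric can replace the benchmark.

## 2. Definitions and notations

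A *scale* is a number $\delta\in\{1,\frac12,\frac14,\dots\}$. The near-optimal set at scale $\delta$ is $S_f(\delta)=\{x\in\Omega:\Delta_f(x)\le\delta\}$. A set is *$r$-separated* if distinct points in it are at distance at least $r$. We drop the subscript $f$ when it is clear.

The constants $c,C>0$ may change from line to line. They depend only on $d$, possibly exponentially, and in lower bounds also on $L$. They never depend on $f$, $\Omega$ or $\sigma$.

**Definition 1** (Agmon distance). *For $x,y\in\Omega$, let*
$$D_{f,\delta}(x,y)=\inf_\Gamma\int_\Gamma\sqrt{\Delta_f+\delta}\;ds,$$
*where the infimum is over rectifiable curves in $\Omega$ from $x$ to $y$. Let $M_f(\delta,r)$ be the largest size of a subset of $S_f(\delta)$ that is $r$-separated in $D_{f,\delta}$.*

Consider two points of $S(\delta)$ at Agmon distance $r$. As Section 3 explains, comparing them to accuracy $\delta$ through gradients costs regret of order $r^2/\delta^2$. Comparing them through values takes about $\sigma^2/\delta^2$ plays, each of regret at most $\delta$. We therefore write
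$$\varphi_\delta(r)=\min\{r^2/\delta^2,\ \sigma^2/\delta\}.$$

**Definition 2** (Hardness). *The hardness of $f$ at scale $\delta$ is*
$$H_f(\delta)=\sup_{r\ge\delta}\ \varphi_\delta(r)\,\bigl(M_f(\delta,r)-1\bigr).$$
*For $\varepsilon\in(0,1)$ and $T\ge1$, with maxima taken over scales, let*
$$H_f^*(\varepsilon)=\max_{\delta>\varepsilon}H_f(\delta),\qquad \Psi_T(f)=\max_\delta\ \min\{H_f(\delta),\ \delta T\}.$$

Since $\varphi_\delta(\delta)=1$, we have $M(\delta,\delta)\le1+H(\delta)$. Since $\Delta\le1$, we have $D_\delta\le\sqrt2$.

**Lemma 1.** *Let $f,g\in\mathcal F_1$.*

*(a) For $x,y\in S(\delta)$,*
$$\sqrt\delta\,\|x-y\|\le D_\delta(x,y)\le\|x-y\|\sqrt{2\delta+\|x-y\|^2/8}.$$

*(b) If $0<a\le1\le b$, then $M(\delta,a\delta)\le(1+4b/a)^dM(\delta,b\delta)<\infty$.*

*(c) $H_f(1)\le C$. If $\|\Delta_f-\Delta_g\|_\infty\le\delta\le\frac12$, then $1+H_g(\delta)\le 2^q(1+H_f(2\delta))$, where $q>0$ depends only on $d$.*

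*Proof.* (a) The weight is at least $\sqrt\delta$ everywhere. Since $f+\|\cdot\|^2/2$ is convex, $\Delta\le\delta+\|x-y\|^2/8$ on the segment $[x,y]$.

(b) By (a), the points of an $a\delta$-separated subset of $S(\delta)$ are at Euclidean distance at least $a\sqrt\delta/2$. Also by (a), $S(\delta)$ is covered by $M(\delta,b\delta)$ Euclidean balls of radius $b\sqrt\delta$. Compare volumes within each ball.

(c) We have $M(1,r)=1$ for $r>\sqrt2$, so (b) gives $H(1)\le2\cdot9^d$. For the second claim, $S_g(\delta)\subseteq S_f(2\delta)$ and $D_{g,\delta}\le D_{f,2\delta}$. Hence $M_g(\delta,r)\le M_f(2\delta,r)$. For $r\ge2\delta$, use $\varphi_\delta\le4\varphi_{2\delta}$. For $\delta\le r<2\delta$, use $\varphi_\delta(r)\le4$ and $M_f(2\delta,\delta)\le9^d(1+H_f(2\delta))$, which follows from (b). □

## 3. The proposed algorithm

Suppose that we estimate $f(y)-f(x)$ by walking from $x$ to $y$ in steps of lengths $s_k$, observing one gradient at the start $z_k$ of each step. The variance is $\sum_ks_k^2$ and the regret is $\sum_k\Delta(z_k)$. By the Cauchy–Schwarz inequality, their product is at least $(\sum_ks_k\sqrt{\Delta(z_k)})^2$. So the learner should follow a short path in the Agmon metric and take steps proportional to $\sqrt\Delta$.

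Three obstacles remain. First, the metric is unknown. We work in phases, and the record of past eliminations gives the metric up to a constant factor. Second, comparing every candidate with one reference point is wasteful, so we share paths along a hierarchy of nets. Third, a comparison may cost more than it can save by the current time. We postpone it until enough rounds have passed.

In phase $i=0,1,\dots$, let $\delta=2^{-i}$ and $\eta=\delta/32$. Fix nested sets $X_0\subseteq X_1\subseteq\cdots$, where $X_i$ is a maximal Euclidean $\eta$-separated subset of $\Omega$. Let $\pi_i:\Omega\to X_i$ be the nearest-point map, with ties broken in a fixed order. Then $\|\pi_i(x)-x\|\le\eta$ and $|X_i|\le(65\cdot2^i)^d$. For a confidence parameter $\beta\in(0,1)$, put
$$\Lambda=\Lambda_i=\bigl\lceil2^{13}(i+8)\ln(2^{i+2}|X_i|/\beta)\bigr\rceil.$$
The algorithm maintains active sets $A_0=\Omega,A_1,\dots$. The *candidates* of phase $i$ are $B=A_i\cap X_i$.

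**Definition 3** (Estimated metric). *Let $U(x)=\min\{2^{-j}:j\le i,\ x\in A_j\}$. Join two points of $X_i$ by an edge $e$ if their Euclidean distance $|e|$ is at most $3\eta$. Let $U_e$ be the larger value of $U$ at the two ends, and give $e$ the weight $|e|\sqrt{U_e}$. The shortest-path distance in this graph is denoted by $\hat D$.*

**Definition 4** (Nodes, links and roots). *Let $r_j=2^j\delta/8$. With respect to $\hat D$, let $P_0$ be a maximal $r_0$-separated subset of $B$, and let $P_{j+1}$ be a maximal $r_{j+1}$-separated subset of $P_j$. Stop at the first $J$ with $|P_J|=1$ or $r_J\ge\sigma\sqrt\delta$. The points of $P_0$ are the* nodes*, and those of $P_J$ are the* roots*. For $j<J$, join each $u\in P_j\setminus P_{j+1}$ to a* parent *in $P_{j+1}$ by a path of weight less than $r_{j+1}$. This path is a* link of level $j$.

The *plan* of the phase consists of the following plays, each of which is assigned a price.

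1. **Links.** Traverse each link of level $j$ from parent to child, cutting each edge $e$ into
$$n_e=\left\lceil\frac{\Lambda\,r_{j+1}\,|e|}{\delta^2\sqrt{U_e}}\right\rceil$$
equal steps. For a step from $z$ to $z'$, play $z$ once, at price $U_e$, and record $\langle G,z'-z\rangle$.
2. **Nodes.** Play each node $u$ exactly $\Lambda/\delta$ times, at price $\delta$ each. Let $\bar G_u$ be the average observed gradient.
3. **Roots.** If $|P_J|\ge2$, which forces $\sigma<\infty$, play each root $\lceil\Lambda\sigma^2/\delta^2\rceil$ times, at price $\delta$ each.

Let $K_i$ be the total price. It is known before the plan is executed.

The estimate $\hat f$ is built from the roots downward. At a root, it is the average value observed in item 3, or $0$ if there is only one root. At any other node, it is the estimate at the parent plus the sum of the records along the link. Finally, for $x\in B\setminus P_0$, choose a node $u$ with $\hat D(x,u)<r_0$ and set
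$$\hat f(x)=\hat f(u)+\langle\bar G_u,x-u\rangle.$$

---

**Algorithm 1** CAM

**Input:** $\Omega$, $\sigma$, $\beta$

$A_0\leftarrow\Omega$

**for** $i=0,1,2,\dots$ **do**

- Set $\delta\leftarrow2^{-i}$ and $B\leftarrow A_i\cap X_i$
- Compute $\hat D$, the plan and its price $K_i$
- Play a fixed point of $B$ for $\lceil K_i/\delta\rceil$ rounds  {Wait}
- Execute the plan and compute $\hat f$ on $B$  {Explore}
- $A_{i+1}\leftarrow\{x\in\Omega:\pi_i(x)\in B,\ \hat f(\pi_i(x))\le\min_B\hat f+3\delta/8\}$  {Eliminate}

**end for**

---

The set $B$ is never empty, because a minimizer of $\hat f$ is a candidate in the next phase.

**Computational complexity** Given the nets, phase $i$ needs only nearest-neighbor and shortest-path computations on $O(2^{id})$ points. It lasts at least $2^i$ rounds. For fixed $d$, the work up to time $T$ is therefore polynomial in $T$.

## 4. Analysis of the algorithm

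We begin with the individual upper bound.

**Theorem 1.** *For every $f\in\mathcal F_1$, with probability at least $1-\beta$, CAM satisfies*
$$R_T\le C\log^3(2T)\,\log(2T/\beta)\,\bigl(1+\Psi_T(f)\bigr)\qquad\text{for all }T\ge1.$$
*In particular, the choice $\beta=1/(2T)$ gives $\mathbb E_fR_T\le C\log^4(2T)(1+\Psi_T(f))$.*

The proof is in Appendix A. The two terms in the definition of $\Psi_T$ correspond to two bounds on the regret of a phase. The price of the plan is at most $1+H_f(\delta)$ up to logarithmic factors, and waiting keeps the regret up to time $T$ of order at most $\delta T$.

**Corollary 1.** *If $\Delta_f(x)\ge\mu\|x-x^*\|^2$ on $\Omega$ for some $x^*$ and $\mu>0$, then CAM with $\beta=1/(2T)$ has $\mathbb E_fR_T=O(\log^4T)$. This holds even when $\sigma=\infty$, and for any number of local minima.*

*Proof.* By Lemma 1(a), the $D_\delta$-diameter of $S(\delta)$ is $O(\delta)$. By Lemma 1(b), $M(\delta,\delta)=O(1)$. So $H_f$ is bounded. □

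A lower bound at a single function must exclude the algorithm that always plays a minimizer of that function. One way is to ask for a certificate. An algorithm is *$(\varepsilon,\beta)$-correct* if, for every $g\in\mathcal F_1$, with probability at least $1-\beta$ it stops and returns a point $\hat x$ with $\Delta_g(\hat x)\le\varepsilon$. If it stops after $\tau$ rounds, its *cost* is $R_\tau+\varepsilon\tau$. The second term charges each round the tolerated error.

**Theorem 2.** *Let $\varepsilon\in(0,1)$ and $\beta\in(0,\frac18]$.*

*(a) Stop CAM at the start of the first phase with $\delta\le\varepsilon$, and return a candidate. This algorithm is $(\varepsilon,\beta)$-correct. For every $f\in\mathcal F_1$, with probability at least $1-\beta$, its cost is at most*
$$C\log^3(2/\varepsilon)\,\log\bigl(2/(\varepsilon\beta)\bigr)\,\bigl(1+H_f^*(\varepsilon)\bigr).$$

*(b) Let $L<1$, and let $f\in\mathcal F_L$ satisfy $H_f^*(\varepsilon)\ge C$. With probability at least $\frac12$, the cost on $f$ of any $(\varepsilon,\beta)$-correct algorithm is at least*
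$$c\,H_f^*(\varepsilon)\log(1/\beta).$$

The next theorem places no condition on the algorithm.

**Theorem 3.** *Let $L<1$. There are $a,c_0,c,C>0$, depending only on $d$ and $L$, with the following property. Let $f\in\mathcal F_L$ and $\Psi=\Psi_T(f)\ge C$. Let $\gamma$ maximize $H_f$ over the scales larger than $c_0\Psi/T$, and put $\lambda=\max\{1,\gamma T/\Psi\}$. Then, for every algorithm, either $\mathbb E_fR_T\ge c\Psi$, or there is $g\in\mathcal F_1$ with*
$$\|g-f\|_\infty\le4\lambda\Psi/T\qquad\text{and}\qquad\mathbb E_gR_T\ge c\max\{\lambda\Psi,\ \lambda^a\Psi_T(g)\}.$$

Both lower bounds are proved in Appendix B. The main step is to place smooth wells on disjoint Agmon balls, in such a way that no point is much more informative about them than it is costly.

*Remark 1.* When $\lambda$ is bounded, Theorem 3 is a local minimax bound. The neighborhood is so small that the regret of any fixed sequence of plays varies over it by only $O(\Psi)$. When $\lambda$ is large, an algorithm that beats the benchmark at $f$ exceeds it at $g$ by a factor polynomial in $\lambda$.

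**Corollary 2.** *Let $f\in\mathcal F_L$ with $L<1$, and suppose that $H_f(\delta)\asymp\delta^{-\rho}$ as $\delta\to0$, where $\rho>0$. Put $\alpha=\rho/(1+\rho)$. For every sufficiently large constant $A$, the minimax expected regret over*
$$\{g\in\mathcal F_1:\|g-f\|_\infty\le AT^{\alpha-1}\}$$
*is $\widetilde\Theta(T^\alpha)$. CAM attains this rate without knowing $f$ or $\rho$. Here the constants may depend on $f$, $\sigma$ and $A$.*

*Proof.* We have $\Psi_T(f)\asymp T^\alpha$ and $\gamma\asymp T^{\alpha-1}$. So $\lambda=O(1)$, and Theorem 3 gives the lower bound. For $g$ in the neighborhood, Lemma 1(c) gives $H_g(\delta)=O(T^\alpha)$ at scales $\delta\ge2AT^{\alpha-1}$. At smaller scales, $\delta T=O(T^\alpha)$. Now apply Theorem 1. □

*Remark 2.* Adaptation costs at most logarithmic factors in the worst case. Rescaling the definitions gives $H_{f/2}(\delta/2)\ge H_f(\delta)$, so $\Psi_T(f/2)\ge\Psi_T(f)/2$. By Theorem 3 with $L=\frac12$, the minimax regret over $\mathcal F_1$ is at least $c\sup_{f\in\mathcal F_1}\Psi_T(f)-C$.

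## 5. Examples

We compute the exponent $\rho$ of Corollary 2 for two families. In this section, constants may depend on $f$ and $\sigma$.

### 5.1. Manifolds of minimizers

Suppose that the set $Z$ of minimizers is a finite union of disjoint compact connected $C^1$ submanifolds, where points are allowed. Let $m$ be their largest dimension, and suppose that $\Delta(x)\ge\mu\operatorname{dist}(x,Z)^2$ for some $\mu>0$.

**Proposition 1.** *As $\delta\to0$, $1+H_f(\delta)\asymp\delta^{-\rho}$, with $\rho$ given in the table.*

| Minimizers and feedback | $\rho$ | Regret up to logarithms |
|---|---|---|
| one point | $0$ | $1$ |
| connected, $m\ge1$ | $\max\{1,m/2\}$ | $T^{\max\{1/2,\ m/(m+2)\}}$ |
| disconnected, $\sigma<\infty$ | $\max\{1,m/2\}$ | $T^{\max\{1/2,\ m/(m+2)\}}$ |
| disconnected, $\sigma=\infty$ | $\max\{2,m/2\}$ | $T^{\max\{2/3,\ m/(m+2)\}}$ |

*Proof.* The first row was shown in Corollary 1. In the other cases, Lemma 1(a) places every point of $S(\delta)$ within $D_\delta$-distance $C\delta$ of $Z$. On each component of $Z$, the intrinsic and Euclidean distances are comparable, so $D_\delta(x,y)\asymp\sqrt\delta\|x-y\|$ there. Together with Lemma 1(b), this gives
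$$M(\delta,r)\le C\bigl(1+(\sqrt\delta/r)^m\bigr)\qquad(r\ge\delta).$$
The radii $r\le\sqrt\delta$ therefore contribute at most $C\max\{\delta^{-1},\delta^{-m/2}\}$ to $H(\delta)$. Larger radii contribute at most $C\delta^{-2}$, since $D_\delta\le\sqrt2$. They contribute at most $C\delta^{-1}$ if $\sigma<\infty$. The same holds if $Z$ is connected, because then $M(\delta,r)=1$ for $r>C\sqrt\delta$.

Conversely, Lemma 1(a) gives $M(\delta,\delta)\ge c\delta^{-m/2}$ and $M(\delta,c\sqrt\delta)\ge2$. If $Z$ is disconnected, let $3s$ be the distance from one component to the others. Any curve from this component to another one crosses a shell of width $s$ on which $\Delta\ge\mu s^2$. So $M(\delta,\sqrt\mu s^2)\ge2$. These three bounds give the matching terms. □

For comparison, when $Z$ is interior its near-optimality dimension is $m/2$, and the value-based bound of Bubeck et al. (2011) is $\widetilde O(T^{(m+2)/(m+4)})$.

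Now take a planar disc of radius $\frac12$, let $\sigma=\infty$, and consider small multiples of
$$\bigl(\|x\|^2-\tfrac1{16}\bigr)^2\qquad\text{and}\qquad\bigl(\|x\|^2-\tfrac1{16}\bigr)^2\bigl(\|x\|^2-\tfrac19\bigr)^2.$$
Their near-optimal sets have the same Euclidean packing numbers, up to constants, at every level and every radius. Yet their local minimax regrets are $\widetilde\Theta(\sqrt T)$ and $\widetilde\Theta(T^{2/3})$.

### 5.2. Flat minima

Let $f$ be a small multiple of $\|x\|^p$, with $p>2$, on a ball centered at the origin. For small $\delta$, the set $S(\delta)$ is a ball of radius $\ell\asymp\delta^{1/p}$, on which $D_\delta(x,y)\asymp\sqrt\delta\|x-y\|$. Hence
$$H(\delta)\asymp\sup_{\sqrt\delta\le t\le\ell}\ \frac{t^2}{\delta}\Bigl(\frac\ell t\Bigr)^d,\qquad\text{so}\qquad\rho=\Bigl(\frac12-\frac1p\Bigr)\max\{d,2\}.$$
For $d\le2$ the regret exponent is $(p-2)/(2p-2)$. Thus every exponent in $(0,\frac12)$ occurs.

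## Appendix A. Proofs of the upper bounds

Call phase $i$ *good* if
$$S(2^{-j-1})\subseteq A_j\subseteq S(2^{-j})\qquad\text{for all }j\le i.$$
This is determined before the phase starts, and phase $0$ is good. In a good phase,
$$\Delta\le U\le4(\Delta+\delta).\tag{1}$$
The first inequality is immediate. For the second, if $U(x)=2^{-j}$ with $j<i$, then $x\notin A_{j+1}$, so $\Delta(x)>2^{-j}/4$.

**Lemma 2.** *For $x,y\in X_i$, we always have $\sqrt\delta\|x-y\|\le\hat D(x,y)\le6$. Consequently $J\le i+6$. In a good phase, $\hat D\le16D_\delta$ on $X_i$.*

*Proof.* The lower bound follows from $U\ge\delta$.

Take a curve in $\Omega$ between distinct $x,y\in X_i$. Its length is at least $\eta$, so it can be cut into pieces with lengths in $[\eta/2,\eta]$. The images under $\pi_i$ of the two ends of a piece either coincide or form an edge $e$, and $|e|\le3\eta$ is at most six times the length of the piece. Using the segment $[x,y]$ and $U\le1$ gives $\hat D\le6$. Since $r_{i+6}=8$, we get $J\le i+6$.

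Both ends of $e$ are within $2\eta$ of every point $z$ of the piece. In a good phase, (1) therefore gives $U_e\le4(\Delta(z)+2\eta+\delta)\le5(\Delta(z)+\delta)$. Summing over the pieces yields $\hat D\le6\sqrt5\,D_\delta\le16D_\delta$. □

**Lemma 3.** *With probability at least $1-\beta$, all phases are good.*

*Proof.* Condition on the history before a good phase $i$. This fixes the plan.

A step from $z$ to $z'$ estimates $f(z')-f(z)$ with variance $\|z'-z\|^2$ and bias at most $\|z'-z\|^2/2$. Along a link of level $j$, the squared step lengths sum to
$$\sum_e\frac{|e|^2}{n_e}\le\frac{\delta^2}{\Lambda r_{j+1}}\sum_e|e|\sqrt{U_e}\le\frac{\delta^2}\Lambda.$$
By Lemma 2, a candidate is within Euclidean distance $\sqrt\delta/8$ of its node. The last extrapolation thus has bias at most $\delta/128$ and variance at most $\delta^2/\Lambda$. An average of values at a root is unbiased and has variance at most $\delta^2/\Lambda$.

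Let $b_0$ be the value of $f$ at the root if there is only one root, and let $b_0=0$ otherwise. Each node reaches a root through at most $J$ links, and all the terms above use different plays. So for $x\in B$, the error $\hat f(x)+b_0-f(x)$ is Gaussian. Its variance is at most $(i+8)\delta^2/\Lambda$, and its mean has absolute value at most
$$\frac{J\delta^2}{2\Lambda}+\frac\delta{128}\le\frac\delta{64}.$$
The probability that the absolute error exceeds $\eta=\delta/32$ for some $x\in B$ is therefore at most
$$2|X_i|\exp\Bigl(-\frac{\Lambda}{2^{13}(i+8)}\Bigr)\le\beta2^{-i-1}.$$

Suppose that this does not happen. If $\Delta(x)\le\delta/4$, then $\pi_i(x)\in S(\delta/2)\cap X_i\subseteq B$. In particular, $\min_B\Delta\le\eta$. Hence, for every $x$ with $\pi_i(x)\in B$,
$$\bigl|\hat f(\pi_i(x))-\min\nolimits_B\hat f-\Delta(x)\bigr|\le4\eta=\delta/8.$$
It follows that $S(\delta/4)\subseteq A_{i+1}\subseteq S(\delta/2)$, so phase $i+1$ is good. Sum the failure probabilities over $i$. □

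**Lemma 4.** *In a good phase, $K_i\le C(i+1)^2\log(2^{i+1}/\beta)\,(1+H(\delta))$.*

*Proof.* Since $r_{j+1}\ge\delta/4$, $|e|\ge\delta/32$ and $U_e\le1$, the number rounded up in $n_e$ is at least $\Lambda/128\ge1$. So the price of a link of level $j$ is
$$\sum_en_eU_e\le\frac{2\Lambda r_{j+1}}{\delta^2}\sum_e|e|\sqrt{U_e}\le\frac{8\Lambda r_j^2}{\delta^2}=8\Lambda\varphi_\delta(r_j),$$
where the equality uses $r_j<\sigma\sqrt\delta$ for $j<J$. There are at most $|P_j|-1$ such links.

If $|P_J|\ge2$, each root has price at most $2\Lambda\sigma^2/\delta=2\Lambda\varphi_\delta(r_J)$, and $|P_J|\le2(|P_J|-1)$. Each node has price $\Lambda$. Altogether,
$$K_i\le\Lambda|P_0|+8\Lambda\sum_{j=0}^J\varphi_\delta(r_j)(|P_j|-1).$$

By Lemma 2, $P_j\subseteq S(\delta)$ is $(r_j/16)$-separated in $D_\delta$. Lemma 1(b) gives $|P_0|\le M(\delta,\delta/128)\le C(1+H(\delta))$. If $r_j<16\delta$, the $j$th summand is at most $256|P_0|$. Otherwise it is at most
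$$256\,\varphi_\delta(r_j/16)\bigl(M(\delta,r_j/16)-1\bigr)\le256H(\delta).$$
Finally, $J\le i+6$ and $\Lambda\le C(i+1)\log(2^{i+1}/\beta)$. □

**Proof of Theorem 1.** Assume that all phases are good. By (1), a play on an edge $e$ has regret at most $U_e+3\eta\le2U_e$, and a play at a candidate has regret at most $\delta$.

Up to time $T$, waiting in phase $i$ thus contributes at most $\min\{2K_i,\delta T\}$. The plan contributes at most $2K_i$, and it starts by time $T$ only if $K_i\le\delta T$. So the phase contributes at most $4\min\{K_i,\delta T\}$.

Phase $i$ lasts at least $\Lambda_i2^i\ge2^{i+1}$ rounds, so only phases with $i\le\log_2T$ start by time $T$. Summing over them and applying Lemma 4 proves the first claim. The second follows because $R_T\le T$. □

**Proof of Theorem 2(a).** If all phases are good, the returned point lies in $S(\delta)$ for a scale $\delta\le\varepsilon$. Each completed phase has $\delta>\varepsilon$ and regret at most $4K_i$. Since every price is at least $\delta$, it has at most $3K_i/\delta$ rounds. Its cost is therefore at most $7K_i$. Sum Lemma 4 over $i<\log_2(1/\varepsilon)$. □

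## Appendix B. Proofs of the lower bounds

The weight $\sqrt{\Delta+\delta}$ can be very steep near a minimizer on the boundary of $\Omega$. We first replace it by
$$w(x)=\min_{z\in\Omega}\sqrt{\Delta(z)+\delta+\|x-z\|^2}\qquad(x\in\mathbb R^d).$$
This function is $1$-Lipschitz, and $w^2\le\Delta+\delta$ on $\Omega$. Let $\varrho(x,y)$ be the infimum of $\int_\Gamma w\,ds$ over rectifiable curves in $\mathbb R^d$ from $x$ to $y$.

**Lemma 5.** *For $x,y\in S(\delta)$, we have $\varrho(x,y)\le D_\delta(x,y)\le2\varrho(x,y)+4\delta$.*

*Proof.* The first inequality follows from $w^2\le\Delta+\delta$.

The function $z\mapsto f(z)+\|x-z\|^2$ is strongly convex on $\Omega$. Let $p(x)$ be its minimizer. Adding the optimality conditions at $p=p(x)$ and $p'=p(x')$ gives
$$2\langle x-x',p-p'\rangle\ge2\|p-p'\|^2+\langle\nabla f(p)-\nabla f(p'),p-p'\rangle\ge\|p-p'\|^2.$$
So the map $p:\mathbb R^d\to\Omega$ is $2$-Lipschitz. Also $\Delta(p(x))+\delta\le w(x)^2$. Applying $p$ to a curve therefore gives $D_\delta(p(x),p(y))\le2\varrho(x,y)$.

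For $x\in S(\delta)$, we have $\Delta(p(x))+\|x-p(x)\|^2\le\delta$. Lemma 1(a) then gives $D_\delta(x,p(x))\le2\delta$. The triangle inequality finishes the proof. □

Next we smooth a cone in the metric $\varrho$, using the regularization of Lasry & Lions (1986).

**Lemma 6.** *Let $x_0\in\mathbb R^d$ and $R\ge w(x_0)^2$. There is a differentiable $h:\mathbb R^d\to[0,R]$ with $8$-Lipschitz gradient such that $h(x_0)\ge R/2$ and $\|\nabla h\|\le3w$. Both $h$ and $\nabla h$ vanish outside $\{\varrho(x_0,\cdot)<R\}$.*

*Proof.* Let $u=\max\{R-\varrho(x_0,\cdot),0\}$. Integrating $w$ along a segment gives
$$|u(y)-u(x)|\le w(x)\|y-x\|+\|y-x\|^2/2.\tag{2}$$
Define
$$v(y)=\inf_z\{u(z)+2\|y-z\|^2\},\qquad h(x)=\sup_y\{v(y)-4\|x-y\|^2\}.$$
Taking $y=x$ shows $h\ge v\ge0$. Taking $z=x$ shows $h\le u$. By (2), $v(x)\ge u(x)+\min_{t}(\frac32t^2-w(x)t)$. Thus
$$\max\{0,\ u-w^2/6\}\le h\le u.\tag{3}$$
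In particular, $h(x_0)\ge R/2$.

The function $h+4\|\cdot\|^2$ is a supremum of affine functions, so it is convex. Likewise $v-2\|\cdot\|^2$ is concave. Hence
$$h(x)-4\|x\|^2=\sup_y\{v(y)-2\|y\|^2-2\|y-2x\|^2\}$$
is concave, being a partial supremum of a jointly concave function. These two properties of $h$ are equivalent to differentiability with an $8$-Lipschitz gradient. Outside the ball, $h$ attains its minimum $0$, so its gradient vanishes there.

Finally, move from $x$ by a distance $t$ in the direction of $\nabla h(x)$. Smoothness, (2) and (3) give
$$t\|\nabla h(x)\|-4t^2\le w(x)t+t^2/2+w(x)^2/6.$$
Taking $t=w(x)/5$ yields $\|\nabla h(x)\|\le3w(x)$. □

The Kullback–Leibler divergence between one observation at $x$ under $f$ and under $g$ is
$$k_g(x)=\frac{\|\nabla f(x)-\nabla g(x)\|^2}2+\frac{(f(x)-g(x))^2}{2\sigma^2}.$$

**Lemma 7.** *Let $L<1$. There are $\theta\in(0,1)$ and $C_*$, depending only on $d$ and $L$, with the following property. Let $f\in\mathcal F_L$ and $H^*=H_f^*(\varepsilon)\ge C_*$, and let the scale $\delta>\varepsilon$ attain $H^*$. Then there are $n\ge2$ functions $f_1,\dots,f_n\in\mathcal F_1$ and disjoint Borel sets $O_1,\dots,O_n\subseteq\Omega$ such that*

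1. *$0\le f-f_l\le4\delta$ for every $l$;*
2. *$\Delta_{f_l}>\max\{\varepsilon,\theta\delta\}$ outside $O_l$;*
3. *$\frac1n\sum_lk_{f_l}(x)\le C_*(\Delta_f(x)+\varepsilon)/H^*$ for every $x\in\Omega$.*

*Proof.* **Step 1: a widely separated set.** Let $b=512/(1-L)$ and $c_1=1/(4b^2(1+4b)^d)$. Assume $H^*\ge1/c_1$. We claim that some $r\ge b\delta$ satisfies
$$\varphi_\delta(r)(N-1)\ge c_1H^*,\qquad\text{where }N=M(\delta,r).\tag{4}$$
Choose $r'\ge\delta$ with $\varphi_\delta(r')(M(\delta,r')-1)\ge H^*/2$. If $r'\ge b\delta$, take $r=r'$. Otherwise Lemma 1(b) gives
$$H^*/2\le b^2M(\delta,\delta)\le b^2(1+4b)^dM(\delta,b\delta).$$
Then $r=b\delta$ has $N\ge2c_1H^*\ge2$ and $\varphi_\delta(r)\ge1$, which proves (4).

Let $y_1,\dots,y_N\in S(\delta)$ be $r$-separated in $D_\delta$. By Lemma 5, they are $(r/4)$-separated in $\varrho$. So the balls
$$O_l=\{x\in\Omega:\varrho(y_l,x)<r/16\}$$
are at mutual $\varrho$-distance at least $r/8$.

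**Step 2: a well in each ball.** Since $w(y_l)^2\le2\delta\le r/16$, Lemma 6 applies with $x_0=y_l$ and $R=r/16$. Call the resulting function $h_l$, and put
$$f_l=f-(64\delta/r)h_l.$$
Property 1 holds. The gradient of $f-f_l$ is $(512\delta/r)$-Lipschitz. On $\Omega$, its norm is at most $192(\delta/r)\sqrt{\Delta+\delta}\le512\delta/r$. Since $512\delta/r\le1-L$, we have $f_l\in\mathcal F_1$.

Moreover, $f_l(y_l)\le\min f+\delta-2\delta$, whereas $f_l=f$ outside $O_l$. So $\Delta_{f_l}\ge\delta$ outside $O_l$, which gives property 2. Finally,
$$k_{f_l}(x)\le C\Bigl(\frac{\delta^2}{r^2}(\Delta(x)+\delta)+\frac{\delta^2}{\sigma^2}\Bigr)\mathbb I_{\{x\in O_l\}}\le C\,\frac{\Delta(x)+\delta}{\varphi_\delta(r)}\,\mathbb I_{\{x\in O_l\}}.\tag{5}$$

**Step 3: replacing $\delta$ by $\varepsilon$ in (5).** Let $\theta$ be the largest power of $\frac12$ with $\theta\le c_1/128$.

If $\theta\delta\le\varepsilon$, keep all $n=N$ functions. Then $\Delta+\delta\le(\Delta+\varepsilon)/\theta$. Property 3 follows from (4), (5) and the disjointness of the balls.

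Now let $\theta\delta>\varepsilon$. Call a ball *deep* if it meets $S(\theta\delta)$, and let $N'$ be the number of deep balls. Pick a point of $S(\theta\delta)$ in each of them. Since $D_{\theta\delta}\ge\sqrt\theta D_\delta\ge\sqrt\theta\varrho$, these points are $r''$-separated in $D_{\theta\delta}$, where $r''=\sqrt\theta r/8\ge\theta\delta$. Also $\varphi_{\theta\delta}(r'')\ge\varphi_\delta(r)/(64\theta)$. The scale $\theta\delta$ exceeds $\varepsilon$, so $H(\theta\delta)\le H^*$. Hence
$$\varphi_\delta(r)(N'-1)\le64\theta H^*\le c_1H^*/2.$$
Subtracting this from (4) gives $\varphi_\delta(r)(N-N')\ge c_1H^*/2$.

Keep the $N-N'\ge1$ functions whose balls are not deep. Add $f$ itself, paired with the set $S(\theta\delta)$. This gives $n\ge2$ functions with disjoint sets, and properties 1 and 2 hold for all of them. On each retained ball, $\Delta+\delta\le2\Delta/\theta$. Since $k_f=0$, property 3 again follows from (5). □

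What remains are standard changes of measure, as in Kaufmann et al. (2016) and Auer et al. (2002). For an algorithm that makes a bounded number of plays, the chain rule shows that the divergence between the laws of the history under $f$ and under $f_l$ is $\mathrm{KL}_l=\mathbb E_f\sum_tk_{f_l}(x_t)$. Property 3 then gives
$$\frac1n\sum_l\mathrm{KL}_l\le\frac{C_*}{H^*}\,\mathbb E_f\sum_t\bigl(\Delta_f(x_t)+\varepsilon\bigr).\tag{6}$$

**Proof of Theorem 2(b).** Suppose that the cost on $f$ is at most $W$ with probability $p\ge\frac12$. Abort the algorithm just before any play that would raise $\sum_t(\Delta_f(x_t)+\varepsilon)$ above $W$. This rule uses the fixed function $f$ in every environment. The modified algorithm makes at most $W/\varepsilon$ plays, and (6) gives $\sum_l\mathrm{KL}_l\le nC_*W/H^*$.

Let $E_l$ be the event that it returns a point outside $O_l$ without being aborted. Correctness and property 2 give $\mathbb P_{f_l}(E_l)\le\beta$. Since the sets $O_l$ are disjoint, $\mathbb P_f(E_l)\ge p/2\ge\frac14$ for all but at most one $l$. For these $l$, the data-processing inequality gives
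$$\mathrm{KL}_l\ge\mathrm{kl}(\tfrac14,\beta)\ge c\log(1/\beta),$$
where $\mathrm{kl}$ is the binary divergence and we used $\beta\le\frac18$. As $n-1\ge n/2$, we conclude that $W\ge cH^*\log(1/\beta)$. □

**Proof of Theorem 3.** Let $c_0=\min\{\frac12,1/(16C_*)\}$ and $\varepsilon=c_0\Psi/T$. A scale attaining $\Psi_T(f)$ is at least $\Psi/T>\varepsilon$, so $H^*=H_f^*(\varepsilon)\ge\Psi$. Apply Lemma 7 with $\delta=\gamma$. Note that $c_0\lambda\Psi\le\gamma T\le\lambda\Psi$.

Suppose that $\mathbb E_fR_T<c_0\Psi$. By (6), $\frac1n\sum_l\mathrm{KL}_l\le2c_0C_*\le\frac18$. Let $T_l$ be the number of plays in $O_l$. Pinsker's inequality and Jensen's inequality give
$$\frac1n\sum_l\mathbb E_{f_l}T_l\le\frac Tn+T\sqrt{\frac1{2n}\sum_l\mathrm{KL}_l}\le\frac{3T}4.$$
So some $g=f_l$ satisfies
$$\mathbb E_gR_T\ge\theta\gamma T/4\ge c\lambda\Psi.\tag{7}$$
Put $s=4\lambda\Psi/T$. By property 1, $0\le f-g\le s$, and hence $\|\Delta_f-\Delta_g\|_\infty\le s$.

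It remains to bound $\Psi_T(g)$. If $s\le\delta\le\frac12$, then $2\delta T>\Psi$, and the definition of $\Psi$ forces $H_f(2\delta)\le\Psi$. Lemma 1(c) therefore gives
$$1+H_g(\delta)\le C\Psi\qquad\text{at all scales }\delta\ge\min\{s,1\}.$$
The smallest of these scales is at most $2s$. Below it, repeated use of Lemma 1(c), with both functions equal to $g$, gives $H_g(\delta)\le C\Psi(2s/\delta)^q$. Put $a=1/(q+1)$. At these smaller scales,
$$\min\{H_g(\delta),\delta T\}\le H_g(\delta)^a(\delta T)^{1-a}\le C\Psi^a(sT)^{1-a}\le C\lambda^{1-a}\Psi.$$
Thus $\lambda^a\Psi_T(g)\le C\lambda\Psi$. Together with (7), this proves the theorem. □
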